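\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ex}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\Domain}{{\mathcal D}}
\newcommand{\catzero}{{\mbox{\sc cat($0$)}}}
\newcommand{\catone}{{\mbox{\sc cat($1$)}}}

\begin{document}

\title[EVASION AND SHY COUPLING]{EVASION AND SHY COUPLING ON A SMOOTH
PLANAR DOMAIN WITHOUT SYMMETRY}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We construct a bounded planar domain, with $C^\infty$ boundary and no
symmetry except the identity, in which two reflected Brownian motions
have a co-adapted coupling that keeps them a positive distance apart
for all time. The conjecture of Bramson, Burdzy and Kendall that shy
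coupling requires a rigid symmetry therefore fails even for smooth
planar domains. Our domain has a large number of round holes.
\end{abstract}

\maketitle

\section{Introduction}

This paper has two parts:
\begin{enumerate}
\item We give a local test, in terms of rigid motions, for a closed set
    of pairs of points to \emph{confine} two coupled reflected Brownian
    motions.
\item We apply the test to the stochastic counterpart of evasion, known
    as \emph{shy coupling}: each of two players moves as a reflected
    Brownian motion, neither can see the future, and with positive
    probability their distance stays bounded away from $0$. We show
    that this can happen on a smooth planar playing field having no
    symmetry.
\end{enumerate}

\begin{theorem}\label{thm:main}
There is a compact connected planar domain $\Domain$ with $C^\infty$
boundary such that:
\begin{enumerate}
\item[(a)] the only isometry of the plane preserving $\Domain$ is the
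    identity;
\item[(b)] for some $\epsilon>0$ and some pair of starting points, there
    is a co-adapted coupling $(X,Y)$ of reflected Brownian motions in
    $\Domain$ for which, almost surely, $|X_t-Y_t|\ge\epsilon$ for all
    $t\ge0$.
\end{enumerate}
\end{theorem}

The domain is a slightly enlarged regular polygon, with a round bay at
each vertex and a small round hole at the center of each bay. The number
of vertices is large, and we do not estimate it. After Section
\ref{sec_Safe} the proof is plane geometry. An appendix collects the
probabilistic definitions and the standard facts that we need.

\subsection{Motivation}

Alexander, Bishop and Ghrist \cite{ABG} used total curvature to show that
simple pursuit succeeds on compact \catzero\ domains. They also observed
that on a \catone\ domain an evader may survive by running around a round
obstacle. Shy couplings were introduced by Benjamini, Burdzy and Chen
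\cite{BBC}, who ruled them out in smooth strictly convex planar domains;
Kendall \cite{K09} treated all bounded convex planar domains. Bramson,
Burdzy and Kendall \cite{BBK13} joined the two subjects by converting a
shy coupling into a successful evasion. They concluded that bounded
\catzero\ domains with regular boundary carry no shy coupling. In
particular, a domain as in Theorem \ref{thm:main} must have holes.

The implication cannot be reversed, since there are domains that allow
evasion but no shy coupling \cite[Section 6]{BBK14}. A Brownian evader is
pushed off every wall that it touches, and the other player has no time
to respond to the push. A symmetry $g$ without fixed points removes this
difficulty, because $X$ and $Y=gX$ are pushed in unison. In
\cite[Section 5]{BBK13} it is conjectured that symmetry is the whole
explanation: \emph{a bounded domain that carries a shy co-adapted
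coupling also carries one given by a rigid symmetry of the domain.}
Theorem \ref{thm:main} disproves this conjecture.

Our players use a symmetry only while they are in the same bay, where
they may circle its hole as the evader and pursuer of \cite{ABG} do. On
moving away from the hole at a fixed angular separation they gain
distance. We show that this gain can pay for all the unmatched pushes
that they receive elsewhere.

\section{Safe pairs}
\label{sec_Safe}

In this section $\Domain$ is any compact planar domain with smooth
boundary, $\nu$ is its inward unit normal, and
$K\subset\Domain\times\Domain$ is compact.

\begin{definition}
A pair $(x,y)\in K$ is \emph{safe} if some co-adapted coupling starting
at $(x,y)$ stays in $K$ for an almost surely positive time. It is
\emph{interior} if it is an interior point of $K$ relative to
$\Domain\times\Domain$.
\end{definition}

Interior pairs are clearly safe. A standard selection argument leads from
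short times to all time.

\begin{theorem}\label{thm:global}
Suppose $E\subset\Domain$ is finite, and every $(x,y)\in K$ with
$x,y\notin E$ is safe. Then from each such pair there is a co-adapted
coupling that almost surely never leaves $K$.
\end{theorem}

\begin{proof}
For a path $Z$ of pairs, let $\tau=\inf\{t:Z_t\notin K\}$. Since $K$ is
closed, $\tau$ is upper semicontinuous on path space. Hence
$\mathbf E(1-e^{-\tau})$ attains a maximum $V(z)$ among co-adapted
couplings starting at $z$, and maximizers $Q_z$ may be chosen measurably
in $z$ (see the appendix). If $z$ is safe then $V(z)>0$.

Follow $Q_z$ until time $\tau$, and $Q_{Z_\tau}$ afterwards. The result
is a co-adapted coupling with payoff
$V(z)+\mathbf E[e^{-\tau}V(Z_\tau)]$, so the second term vanishes. But if
$\tau<\infty$ then $Z_\tau\in K$, and $Z_\tau$ is almost surely safe
because neither player hits $E$. Thus $\tau=\infty$ almost surely.
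\end{proof}

Our test for safety uses the familiar synchronous and mirror couplings.
The idea of keeping them in a convex set that the boundary cannot push
them out of is known from work on Neumann eigenfunctions; compare
\cite{AB04}. Given an orthogonal map $R$, the \emph{pushes} at $(x,y)$
are the vector $\nu(x)$ if $x\in\partial\Domain$, and the vector
$-R\nu(y)$ if $y\in\partial\Domain$.

\begin{lemma}\label{lem:push}
Let $C$ be a closed convex set containing $w=x-Ry$. Suppose $K$ contains
all pairs $(x',y')\in\Domain\times\Domain$ near $(x,y)$ with
$x'-Ry'\in C$. If every push points from $w$ into the interior of $C$,
then $(x,y)$ is safe. When $C$ is polygonal, a push from an open straight
piece of $\partial\Domain$ may also point along $\partial C$.
\end{lemma}

\begin{proof}
Drive $Y$ by a Brownian motion $B$, and $X$ by $RB$. Then
\[
X_t-RY_t=w+\int_0^t\nu(X)\,dL^X-\int_0^tR\nu(Y)\,dL^Y.
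\]
The pushes at pairs near $(x,y)$ lie in a closed convex cone, all of whose
short vectors lead from $w$ to points of $C$. So $X_t-RY_t\in C$ for a
positive time.
\end{proof}

In particular, a pair with neither point on $\partial\Domain$ is safe if
$K$ locally contains the graph of a rigid motion through it.

\section{The playing field}
\label{sec_Field}

Fix $\sigma=10^{-4}$ and $\eta=10^{-6}$. The positive parameters
\[
a,\quad \ell_1,\quad \omega,\quad \lambda,\quad p,\quad 1/k,\quad \rho
\]
are chosen in this order, \emph{each sufficiently small in terms of those
before it}. We take $a$ to be a rational multiple of $\pi$, and the
integer $k$ such that $a$ and $\pi/2$ are multiples of $\pi/k$. Set
\[
\delta=3a,\qquad \theta=4a,\qquad \beta=9a,\qquad \Lambda=3\lambda/\omega,
\]
so that
\begin{equation}\label{eq:angles}
\delta>\theta/2,\qquad \beta>2\delta+\theta/2 .
\end{equation}

Let $\Pi$ be a regular $k$-gon with sides of length $100$. The
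\emph{depth} of a point is its signed distance from $\partial\Pi$,
positive inside. We use two kinds of orthonormal coordinates, of either
orientation, with a vertex as origin. In a \emph{vertex frame}, the center
of $\Pi$ is on the negative $x_2$-axis. In a \emph{side frame}, an
adjacent vertex is at $(100,0)$ and $\Pi$ lies below the $x_1$-axis. The
two kinds differ by the angle $\pi/k$. The \emph{dip} of a nonzero vector
is its angle measured clockwise from the positive $x_1$-axis.

In a side frame, let $c(\ell)$ be the unit vector of dip $\ell-a$. Let
$\gamma$ be a smooth unit-speed curve that equals $c$ for $\ell\le0$, and
whose clockwise curvature $\kappa$ satisfies $0<\kappa<1$ on $(0,\ell_1)$
and $\kappa\le0$ afterwards. We require its tangent to turn back, by less
than $\pi/2$, to the direction $(1,0)$, and to keep this direction for
$\ell\ge2\ell_1$. Follow $\gamma$ between the two axes of symmetry of
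$\Pi$ through $0$ and $(50,0)$, and extend by the symmetries of $\Pi$. The
resulting smooth closed curve is the \emph{wall}.

\begin{definition}
$\Domain$ is the closed region bounded by the wall, with an open disk, or
\emph{hole}, removed about each vertex of $\Pi$. The radii of the holes
are distinct and at most $\rho$.
\end{definition}

An isometry of $\Domain$ preserves each hole, so Theorem
\ref{thm:main}(a) holds.

The closed unit disks about the vertices are the \emph{bays}. The wall
consists of circular \emph{bay walls}, joined by \emph{side walls} that
lie outside the bays. In a side frame, the side wall $\gamma$ has height
between $0.9a$ and $\sin a$. Apart from the two adjacent bays and bays
farther along, $\Domain$ lies in $\{x_2\le\sin a\}$. On $\gamma$, for
$0\le x_1\le99-\sigma/2$, we have
\begin{equation}\label{eq:normal}
\nu_1\le0,\qquad \nu_2\le-0.9a .
\end{equation}
Let $E$ consist of the endpoints of the bay walls, and the points where
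the line of a side of $\Pi$ meets the boundaries of the holes at its ends.

For a pair $(x,y)$ we always write
\[
m=(x+y)/2,\qquad v=x-y.
\]
The next three sections list closed sets of pairs, called \emph{pieces}.
The set $K$ consists of the pairs in $\Domain\times\Domain$ that lie in
some piece, up to a symmetry of $\Pi$ and the exchange of $x$ with $y$.
The first piece is $\{|v|\ge10\}$. So \emph{in testing safety we assume
throughout that $|v|\le10$ and $x,y\notin E$.}

A side frame will only be used within a bounded distance of its side,
where the depth of $m$ is $-m_2+O(1/k)$. There we call a pair \emph{deep}
if $m_2\le-\eta$, and \emph{level} if $|x_2|,|y_2|\le3\eta$. We often use
the following trichotomy:
\begin{equation}\label{eq:tri}
\text{if $x_2\le a$, then the pair is deep, or level, or $y_2\ge\eta$.}
\end{equation}
In the last case $y$ is in a bay.

\section{Evasion around a hole}
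\label{sec_Hole}

\subsection{Rotations and glides}

We work in a vertex frame. The \emph{rotation piece} is
\[
\{(x,y):\ |x|=|y|\le60,\ \angle x0y\ge\theta\}.
\]

Let $R_\varphi$ be reflection in the line of dip $\varphi$ through $0$.
Let $S_\varphi$ be the open sector of vectors whose dip $\psi$ satisfies
\[
\beta<\psi<\pi-\beta,\qquad |\psi-\varphi|<(\pi-\theta)/2 .
\]
With $f(t)=-\sqrt{p^2+t^2\tan^2\beta}$, define convex sets
\[
\Gamma=\{w_2\le f(w_1)\},\qquad \Gamma'=\Gamma-(0,p),
\]
\[
\Gamma_\pm=\{w_2\le f(w_1)-(\mp w_1-pa/2)_+^2\}.
\]
A \emph{member} is a couple $(\varphi,C)$, where $C$ is the intersection
of $\overline{S_\varphi}$ with one of the following:
\begin{itemize}
\item $\Gamma'$, for any multiple $\varphi\in[\delta,\pi-\delta]$ of
    $\pi/k$;
\item $\Gamma$, for $\varphi=\pi/2$ and $\varphi=\pi/2\pm2\delta$;
\item $\Gamma_+$ for $\varphi=\delta$, and $\Gamma_-$ for
    $\varphi=\pi-\delta$.
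\end{itemize}
For the three members of the second kind, $C=\Gamma$ by
(\ref{eq:angles}).

The ray of dip $\varphi$ passes through another vertex $z$ of $\Pi$. For
$w\in C$, the map $y\mapsto R_\varphi y+w$ is a glide reflection with axis
parallel to the diagonal $0z$. Its translation length $t$ is at least
$p\sin(\theta/2)$, and its axis is within $t/\theta$ of the diagonal. The
\emph{glide piece} of the member consists of the pairs with
$x-R_\varphi y\in C$ that satisfy
\begin{equation}\label{eq:cuts}
|y|\le|x|,\qquad |x-z|\le|y-z|,
\end{equation}
and at least one of
\[
|y|\le60,\qquad |x-z|\le60,\qquad |v|\le\Lambda .
\]
Reflection in the perpendicular bisector of $0z$ conjugates each of these
glides to its inverse. Hence the piece looks the same from its two ends,
with $x$ and $y$ exchanged. Since $|z|\to\infty$ with $k$, the second
inequality in (\ref{eq:cuts}) holds strictly when $|y|\le60$ and
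$|v|\le10$.

If $|x|=|y|=r$, and $x,y$ have dips $\alpha-\Theta/2$ and
$\alpha+\Theta/2$, then
\begin{equation}\label{eq:chord}
x-R_\varphi y=2r\sin(\alpha-\varphi)\cdot
\bigl(\text{unit vector of dip }\varphi+(\pi-\Theta)/2\bigr).
\end{equation}
So a glide pair with $|x|=|y|$ has $\angle x0y\ge\theta$. If $r\le60$, it
lies in the rotation piece.

\begin{lemma}\label{lem:glide}
A glide pair with $|y|<|x|$ and $|y|<60$ is safe, provided $y$ is not on
the wall.
\end{lemma}

\begin{proof}
Write $w=x-R_\varphi y$. We may assume $w\in\partial C$.

Suppose $y$ is on the boundary of the hole, and $|y|=r\le\rho$. We claim
that either the pair is interior, or the push $-R_\varphi y/r$ points into
the interior of $C$. Changing $\varphi$ moves $x-R_\varphi y$ by at most
$2r$. So if $w$ is farther than $2r$ from $\partial\Gamma$, the pair is
interior by the member $(\pi/2,\Gamma)$.

Otherwise $w$ lies on the $C^1$ graph bounding $\Gamma$ or $\Gamma_\pm$,
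and not on an edge of $S_\varphi$. Indeed, $\Gamma'$ stays away from
$\partial\Gamma$. So does the edge of $S_\delta$ inside $\Gamma_+$, since
there $w_1\le-p\tan a$; and similarly for $\Gamma_-$. Let $e$ be the outer
normal of $C$ at $w$. If $e\cdot R_\varphi y>0$, the push points inward.
Assume $e\cdot R_\varphi y\le0$, and let $w_*$ be the point of
$\partial\Gamma$ nearest $w$. The outer normal there is $e_*=e+o(1)$,
uniformly as $\rho\to0$. By symmetry, suppose $w_*$ has nonnegative first
coordinate. There are members with dips $\delta$, $\pi/2$ and
$\pi/2+2\delta$ that coincide with $\Gamma$ near $w_*$. The three
corresponding reflections of $y$ divide their circle into arcs of angles
$\pi-2\delta$, $4\delta$ and $\pi-2\delta$. Hence one of them, $R'y$,
satisfies $e_*\cdot R'y\ge r\sin\delta$. The signed distance from
$x-R'y=w+R_\varphi y-R'y$ to $\partial\Gamma$ is then at most
$o(r)-r\sin\delta<0$, and the pair is interior. This proves the claim.

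Suppose next that $x$ is on the wall. Then $x_2>0$, and by symmetry
$x_1\ge0$, so $\nu(x)$ has $\nu_1\le0$ and $\nu_2<0$. From
$|x-w|=|y|<|x|$ we get $x\cdot w>0$. Since $w_2<0$, it follows that
$w_1>0$. In this quadrant, every outer normal $e$ of $C$ has $e_1\ge0$
and $e_2>0$, because the clockwise edge of $S_\varphi$ has dip greater
than $\pi/2$ by (\ref{eq:angles}). So $\nu(x)$ points into the interior of
$C$.

There are no other pushes, and Lemma \ref{lem:push} applies.
\end{proof}

The next lemma will be used when $y$ is on the wall.

\begin{lemma}\label{lem:dips}
Suppose the points of a glide pair have dips
$\alpha_x,\alpha_y\in[-0.1,0.1]$. Then $\alpha_x+\alpha_y\ge2\delta$ or
$\alpha_x-\alpha_y\ge\theta$.
\end{lemma}

\begin{proof}
If $\alpha_x\ge\beta$, this follows from $2\beta>2\delta+\theta$.
Otherwise let $\psi$ be the dip of $w=x-R_\varphi y$. Since $x\cdot w>0$,
we have $0<\psi-\alpha_x<\pi/2$. The components of $x$ and $R_\varphi y$
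orthogonal to $w$ agree:
\[
|x|\sin(\psi-\alpha_x)=|y|\sin\zeta,\qquad \zeta=\psi-2\varphi+\alpha_y .
\]
Thus $\sin\zeta\ge\sin(\psi-\alpha_x)$, so either $\zeta\ge\psi-\alpha_x$
or $\zeta\le-\pi-\psi+\alpha_x$. The first case gives
$\alpha_x+\alpha_y\ge2\varphi\ge2\delta$. The second gives
$\alpha_x-\alpha_y\ge\pi+2(\psi-\varphi)\ge\theta$.
\end{proof}

\subsection{Translations}

The glides at $0$ miss the pairs with $|x|=|y|$ and $\angle x0y<\theta$.
We cover some of these by two pieces made of translations. The
\emph{central piece} consists of the pairs with $|v|\ge\lambda$ whose
midpoint has depth at least $1$. The \emph{radial piece} consists of the
pairs with $|v|\ge\lambda$ such that some unit vector $u\perp v$, of dip
in $[3\beta/2,\pi-3\beta/2]$, satisfies
\begin{equation}\label{eq:trapezoid}
\angle(m,u)\le a,\qquad |v|/(6a)\le m\cdot u\le55 .
\end{equation}

\begin{lemma}\label{lem:cover}
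The pairs of the central and radial pieces are safe. Moreover, the
following hold for pairs in $\Domain\times\Domain$, in a side frame.
\begin{enumerate}
\item[(a)] If $|v|\ge\lambda$, $a\le|m|\le52$, and $m$ has dip in
    $[2\beta,\pi-2\beta]$, then the pair is in $K$ and safe. The same
    holds if $|v|\ge\lambda$ and $m$ has depth at least $\eta/2$; in
    particular, for deep pairs with $|v|\ge\lambda$.
\item[(b)] If $|y|\le1$ and $y_2-x_2\ge\eta/2$, then $K$ contains all
    nearby pairs $(x',y')$ with $|y'|\le|x'|$.
\item[(c)] A level pair with $x_1\ge1/3$ and $y_1\le-1/3$ is interior.
\end{enumerate}
\end{lemma}

\begin{proof}
As $p\to0$ and $k\to\infty$, the dips of members become dense, the sets
$C$ exhaust the sectors $S_\varphi$, and the two kinds of frame coincide.
Hence:

\smallskip
\noindent$(*)$ \emph{If $|y|<60$ and $x-R_\varphi y\in S_\varphi$ for some
$\varphi\in(\delta,\pi-\delta)$, then $K$ contains all nearby pairs with
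$|y'|\le|x'|$. One choice of $p$ and $k$ serves for any compact set of
such pairs that is fixed beforehand.}
\smallskip

For (b), take $\varphi=\pi/2$, so that
$x-R_\varphi y=(x_1+y_1,x_2-y_2)$. For (c), take $\varphi=\pi/4$, so that
$x-R_\varphi y=(x_1+y_2,x_2+y_1)$. The nearby pairs with $|x'|\le|y'|$ are
covered symmetrically.

Call a pair \emph{regular} if $|x|,|y|<60$, $m$ has dip in
$(\beta,\pi-\beta)$, and either $|x|\ne|y|$ or $\angle x0y>\theta$. By
$(*)$, regular pairs are interior, uniformly on compact sets. Indeed, if
$|x|>|y|$, let $\varphi$ be the dip of $m$; then $x-R_\varphi y$ is a
positive multiple of $m$. If $|x|=|y|$ and $x$ has the smaller dip, take
$\varphi$ slightly greater than $\beta$ and use (\ref{eq:chord}). The
mirror image of this choice covers the nearby pairs with $|x'|\le|y'|$.

A central pair whose midpoint has depth greater than $1$ is interior if
$|v|>\lambda$. If $|v|=\lambda$, it is safe by translation.

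Both points of a radial pair are off $\partial\Domain$, since their dips
lie in $[\beta,\pi-\beta]$. So the pair is safe by translation if $m$ is
inside the trapezoid (\ref{eq:trapezoid}). On the slanted sides of the
trapezoid, $m\cdot v\ne0$, so $|x|\ne|y|$. On its short base, either
$|x|\ne|y|$ or $\angle x0y=2\arctan3a>\theta$. These pairs are regular. On
the long base, pairs with $m_2<-2$ are central, with depth greater than
$1$. The others are regular with respect to the neighboring vertex $z$
near $(\pm100,0)$: this vertex is closer to $m$ than $0$ is, and $m-z$ is
not parallel to $u$. Thus all radial pairs are safe.

The conditions in the first sentence of (a) define a compact set. Its
pairs that are not regular have a relative neighborhood in the radial
piece, and what remains is a compact set of regular pairs. This proves the
first sentence. It applies, at the nearest vertex, whenever the depth of
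$m$ is in $[\eta/2,1]$. The rest of (a) follows, and so does the safety of
the central piece.
\end{proof}

\section{Evasion along a wall}
\label{sec_Wall}

From now on we use a side frame. The pieces of this section absorb the
pushes from a side wall.

\subsection{Widely separated players}

The piece $F$ is defined by
\begin{equation}\label{eq:F}
x_1-y_1-x_2-y_2\ge\sigma,\qquad x_1-y_2\ge1+\sigma,\qquad
100-y_1-x_2\ge1+\sigma,
\end{equation}
with the cutoffs
\[
v_1\ge\sigma/2,\qquad x_1\ge1+\sigma/2,\qquad y_1\le99-\sigma/2,\qquad
m_2\ge-2 .
\]
The piece $U$ is defined by
\begin{equation}\label{eq:U}
x_1+y_2\ge1+\sigma,\qquad x_2+y_1\le1/2,
\end{equation}
with the cutoffs
\[
1+\sigma/2\le x_1\le2,\qquad y_1\ge-1/2,\qquad m_2\ge-2 .
\]
By (\ref{eq:U}), $|v|>1/3$ on $U$. Inspection of $F$ shows:
\begin{equation}\label{eq:Fint}
\text{a level pair is interior if }\ v_1\ge2\sigma,\ \ x_1\ge1+2\sigma,\ \
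y_1\le99-2\sigma .
\end{equation}

\begin{lemma}\label{lem:FU}
The pairs of $F$ and $U$ are safe.
\end{lemma}

\begin{proof}
Deep pairs are safe by Lemma \ref{lem:cover}(a), so we exclude them.

Consider a pair in $F$. Equality in any cutoff would make it deep. The
last two inequalities of (\ref{eq:F}) cannot both be equalities, since
$|v|\le10$. They are exchanged by a symmetry, so we assume the third is
strict. Take $Ry=(y_2,-y_1)$. Near the pair, $F$ is given by
$w_1-w_2\ge\sigma$ and $w_1\ge1+\sigma$, where $w=x-Ry$.

If $w_1-w_2=\sigma$, then $y_1\ge1-x_2$, and hence
$1-a\le y_1\le99-\sigma/2$. By (\ref{eq:normal}), a push on $y$ increases
$w_1-w_2$. By symmetry, so does a push on $x$.

If $w_1=1+\sigma$, then $x$ can be pushed only by the straight part of the
wall, which leaves $w_1$ unchanged. A push on $y$ from the wall, or from
the lower half of the hole, increases $w_1$. If $y$ is on the upper half
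of the hole, the pair is interior to $U$. So in every case the pair is
interior or Lemma \ref{lem:push} applies.

Now consider a pair in $U$. If $y_2\ge\eta$, it is interior by Lemma
\ref{lem:cover}(b). By (\ref{eq:tri}) we may assume it is level. Then
$x_1>1+\sigma/2$, and $y$ is not on the wall. If $x_1=2$ or $y_1=-1/2$,
the pair is interior by (\ref{eq:Fint}) or Lemma \ref{lem:cover}(c).
Otherwise take $Ry=(-y_2,-y_1)$, so that (\ref{eq:U}) reads
$w_1\ge1+\sigma$, $w_2\le1/2$. A push on $x$ is $(0,-1)$, which is
allowed. If $y$ is on the hole, then $w_2<1/2$. On the upper half of the
hole the push increases $w_1$, and on the lower half the pair is interior
to $F$.
\end{proof}

\subsection{Nearby players}

We use glides whose axes are parallel to the tangents of a very large
circle. For $|t|\le\omega$, put
\[
u_t=(\cos t,\sin t),\qquad n_t=(\sin t,-\cos t),\qquad
o=(50,\ 100/\omega-a/2),
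\]
\[
d_t(m)=n_t\cdot(m-o)-100/\omega=-m_2-a/2+O(\omega).
\]
The piece $W$ consists of the pairs with $0.01\le m_1\le99.99$ and
$m_2\ge-2$ such that, for some $|t|\le\omega$, the number
$q=|u_t\cdot v|$ satisfies
\begin{equation}\label{eq:W}
q\ge\lambda,\qquad d_t(m)\ge\frac a{10}\,(2\lambda-q)_++(q-5\sigma)_+ .
\end{equation}
One of $t=\pm\omega$ gives $q\ge|v|\sin\omega$. Therefore, when
$0.01<m_1<99.99$:
\begin{equation}\label{eq:Wint}
\text{a pair is interior if }\ {-2}<m_2\le-2a/3,\ \ |v_1|\le4\sigma,\ \
|v|\ge\Lambda .
\end{equation}

\begin{lemma}\label{lem:W}
The pairs of $W$ are safe.
\end{lemma}

\begin{proof}
On $W$ we have $m_2\le-a/3$. If $m_1=0.01$, then $m$ has dip at least
$2\beta$, and Lemma \ref{lem:cover}(a) applies. So we may assume that the
pair is not deep and that $0.01<m_1<99.99$. Then $|v_1|<6\sigma$, so
neither point is on a hole. At most one is on the wall, since $m_2<0$.

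Let $R$ be reflection in the line of $u_t$, and $w=x-Ry$. Then
$u_t\cdot w=u_t\cdot v$ and $n_t\cdot w=2n_t\cdot m$. So near the pair,
(\ref{eq:W}) says that $w$ lies in a convex polygonal set. If neither
point is on the wall, we are done. By symmetry, suppose $y$ is on the wall
and $y_1\le50$. By (\ref{eq:normal}), the push increases $d_t(m)$ at a
rate greater than $0.4a$. It changes $q$ at a rate at most $1$. Thus Lemma
\ref{lem:push} applies if $\lambda<q<5\sigma$.

Suppose $q\ge5\sigma$. If $x_1<y_1$, the push increases $q$ at a rate at
most $\omega$, and Lemma \ref{lem:push} applies again. If $x_1>y_1$, then
$|x|>|y|$ because $x_2<-y_2$. By (\ref{eq:tri}), the pair is then interior
by Lemma \ref{lem:cover}(b) or by (\ref{eq:Fint}).

Finally suppose $q=\lambda$, so that $d_t(m)\ge a\lambda/10$. Here
$|v|\ge2a$. We have
\[
d_t(m)=|m-o|\cos(t-t_*)-100/\omega,\qquad |t_*|\le0.6\,\omega .
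\]
Change $t$ by $2\lambda/a$ in the direction of $t_*$, possibly passing it.
This puts $q$ in $(2\lambda,5\sigma)$, and lowers $d_t(m)$ by at most
$O(\lambda^2/(\omega a^2))<a\lambda/10$. Both inequalities (\ref{eq:W})
are now strict, so the pair is interior.
\end{proof}

\section{Leaving a bay}
\label{sec_Door}

One more piece is needed for the moment when $x$ leaves a bay while $y$,
at angle $\theta$ behind it, is still being pushed by the bay wall.

Put $H=1/(100a)$. For $0\le\ell\le\ell_1$, define $b(\ell)$ and $s(\ell)$
by
\[
2b'+s'=1-\kappa,\qquad Hs'=2\sin b,\qquad b(0)=s(0)=0 .
\]
Then $0<b\le\ell/2$ for $\ell>0$, so $s$ is strictly increasing. Let
$\ell(s)$ be its inverse, continued by the constant $\ell_1$ for larger
$s$. With $\ell=\ell(s)$, let $e$ be $c'(\ell)$ turned counterclockwise by
$b(\ell)$, and put
\[
A(s)=c(\ell)-He .
\]
Let $T_s$ be the family of rigid motions that starts at the identity and,
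at time $s$, is turning clockwise about $A(s)$ with unit angular speed.

The motion $T_{s(\ell)}$ carries $\gamma'(\ell)$ to $c'(\ell)$ turned
counterclockwise by $2b$. Differentiating and using $Hs'=2\sin b$, we find
\begin{equation}\label{eq:roll}
T_{s(\ell)}\gamma(\ell)=c(\ell),\qquad 0\le\ell\le\ell_1 .
\end{equation}
Hence $B(s)=T_s^{-1}A(s)$ equals $\gamma(\ell)-H\tilde e$, where
$\tilde e$ is $\gamma'(\ell)$ turned clockwise by $b(\ell)$. All the
points $A(s)$ and $B(s)$ are within $O(a)$ of $(0.99,H)$.

Let
\[
\Omega=\{x\in\Domain:\ 1/2\le x_1\le1+5\sigma,\ x_2\ge-1/2\}.
\]
For $x\in\Omega$, the curve $s\mapsto T_sx$ runs leftward across the disk
of radius $|x|$ about $0$. We call this arc the \emph{chord} of $x$. Its
slope at abscissa $\xi$ is $100a(\xi-0.99)+o(a)$.

Let $G$ be the counterclockwise rotation by $\theta$ about $0$. The piece
$P$ consists of the pairs with $x\in\Omega$ and $|y|\le|x|$ for which
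$G^{-1}y$ lies on or above the chord of $x$. Its pairs with $|x|=|y|$
belong to the rotation piece. In particular $P$ misses the diagonal. Since
$P$ does not depend on $\lambda$, we have $|v|>\Lambda$ on $P$. The points
$GA(s)$ are within $O(a)$ of $(0.95,H)$, so on $P$,
\begin{equation}\label{eq:height}
y_2-x_2\ge a\bigl[4x_1+50(y_1-0.95)^2-50(x_1-0.95)^2\bigr]+o(a).
\end{equation}

\begin{lemma}\label{lem:roll}
Let $x\in\Omega\setminus E$.
\begin{enumerate}
\item[(a)] If the chord of $x$ meets the right half of the unit circle at
    $T_sx=c(\ell')$, with $x$ not on the bay wall, then
    $\ell'\ge\ell(s)$ and $A(s)\cdot c(\ell')<1$.
\item[(b)] If $x$ is on the wall and $GT_sx\in\Domain$, then
    $(x-B(s))\cdot\nu(x)>0$.
\item[(c)] If $|x|>1$, then $x/|x|$ lies on or above the chord of $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The curve $s\mapsto T_s^{-1}c(\ell')$ turns counterclockwise about
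$B(s)$. Along the wall in $\Omega$ we have
$(\gamma-B(s))\cdot\gamma'>0$, so this curve can cross the wall only
outward. Suppose $\ell'<\ell(s)$. By (\ref{eq:roll}), or at time $0$ if
$\ell'\le0$, the curve was on the wall at an earlier time. Then
$x\notin\Domain$, a contradiction. So $\ell'\ge\ell=\ell(s)$, and
\begin{equation}\label{eq:pivot}
A(s)\cdot c(\ell')=\cos(\ell'-\ell)-H\sin(\ell'-\ell+b)\le1 .
\end{equation}
Equality requires $\ell'=\ell=0$, that is, $x=c(0)\in E$.

(b) Write $x=\gamma(\ell')$ and $\ell=\ell(s)$. If $\ell<\ell_1$, the
curve $T_s\gamma$ leaves the unit circle at $c(\ell)$, at the outward
angle $2b\ge0$, and has curvature less than $1$ afterwards. So it stays
outside the unit disk. Its image under $G$, for $\gamma$ in $\Omega$, is
then outside the bay and higher than the side wall. Thus
$GT_sx\in\Domain$ forces $\ell'\le\ell$ or $\ell=\ell_1$.

If $\ell'\le\ell$, the wall is convex between these parameters and turns
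through some angle $\tau$, with $\tau+b<\pi/2$. Therefore
\[
(x-B(s))\cdot\nu(x)\ge H\sin(\tau+b)-2\sin\tau>0,
\]
since $\tau=b=0$ only for $x=c(0)$. If $\ell'>\ell=\ell_1$, the inequality
persists, because the derivative of $(\gamma-B)\cdot\nu$ along the wall is
$-\kappa\,(\gamma-B)\cdot\gamma'\ge0$.

(c) Follow the chord from $x$ until it enters the unit disk, at
$c(\ell')$. By (a), $\ell(s)\le\ell'$ on the way. The point $T_sx$ moves
counterclockwise about $0$ only when $A(s)\cdot T_sx>|T_sx|^2$. By
(\ref{eq:pivot}), this requires its dip to be less than that of
$c(\ell(s))$, and hence less than that of $c(\ell')$. So the dip of $x$ is
at most that of $c(\ell')$, as claimed.
\end{proof}

\begin{lemma}\label{lem:P}
The pairs of $P$ with $|y|<|x|$ are safe.
\end{lemma}

\begin{proof}
Deep pairs are safe by Lemma \ref{lem:cover}(a), so we exclude them. We
begin with the three cutoffs that define $\Omega$.

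If $x_2=-1/2$, then $y_2>\eta$ and Lemma \ref{lem:cover}(b) applies.

Suppose $x_1=1+5\sigma$. By (\ref{eq:tri}) and Lemma \ref{lem:cover}(b),
we may assume the pair is level. If $y_1\le1+3\sigma$, use
(\ref{eq:Fint}). Otherwise $y_2\le a$, while (\ref{eq:height}) gives
$y_2-x_2\ge3.5a$. So $m_2\le-3a/4$, and (\ref{eq:Wint}) applies.

Suppose $x_1=1/2$. The chord has slope at most $-48a$. So $y'=G^{-1}y$
lies above the line of dip $2\beta=18a$ through $x$, strictly unless
$y'=x$. Let $\varphi=2\beta+(\pi-\theta)/2$. Then $R_\varphi y$ is the
mirror image of $y'$ in the line through $0$ orthogonal to the direction
of dip $2\beta$. Consequently $w=x-R_\varphi y$ has dip in
$[2\beta,2\beta+\pi]$, and $w\ne0$ throughout the compact set of pairs of
$P$ with $x_1=1/2$. Since $x\cdot w>0$, the dip of $w$ is in fact in
$[2\beta,3\pi/4]$. Thus $w\in\Gamma'\cap\overline{S_\varphi}$ for small
$p$. The pair is a glide pair with $|y|<|x|\le1$, and Lemma
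\ref{lem:glide} applies.

Away from the cutoffs, the pair is interior unless $G^{-1}y=T_sx$ is on
the chord. If $y$ is on the hole, (\ref{eq:height}) gives $x_2\le-30a$,
and Lemma \ref{lem:cover}(a) applies. If $y$ is on the wall, then $|x|>1$.
By (\ref{eq:tri}) and Lemma \ref{lem:cover}(b),(c), we may then assume the
pair is level and $y_1>0$. If $y$ is on the side wall, we again have
$m_2\le-3a/4$, and the pair is interior by (\ref{eq:Wint}) or
(\ref{eq:Fint}).

There remain the pushes on $y$ from the right half of the bay wall, and
the pushes on $x$ from the wall. Use the rigid motion $y=GT_sx$, with $s$
fixed. The upward normal of the chord at $T_sx$ points toward $A(s)$. By
Lemma \ref{lem:roll}(a),(b), each push changes $G^{-1}y-T_sx$ in a
direction making an acute angle with this normal. These directions lie
inside a closed convex cone whose short nonzero vectors lead to points
above the chord, for all nearby $x$. So Lemma \ref{lem:push} applies.
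\end{proof}

\section{Shy coupling}
\label{sec_Shy}

The list of pieces is now complete.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a) was noted in Section \ref{sec_Field}. The set $K$ is compact, has
nonempty interior, and misses the diagonal. By Theorem \ref{thm:global},
it suffices to show that all its pairs with $x,y\notin E$ are safe. After
Lemmas \ref{lem:cover}, \ref{lem:FU}, \ref{lem:W} and \ref{lem:P}, three
classes of pairs remain.

\smallskip
\emph{Pairs with $|v|=10$.} By Lemma \ref{lem:cover}(a), we may assume $m$
has depth less than $\eta/2$. In a nearby side frame, both heights are
then less than $1.1$ in absolute value, so $|v_1|>9$. Name the points so
that $x_1>y_1$, and use a side that overlaps $[y_1,x_1]$ in length greater
than $4$. The pair is interior to $F$.

\smallskip
\emph{Glide pairs with $|v|\le\Lambda$, $|y|\ge60$ and $|x-z|\ge60$.} Both
inequalities (\ref{eq:cuts}) are strict, since the pair subtends an angle
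less than $\theta$ at each end of the diagonal. The pair lies within
$O(\Lambda/\theta)$ of the segment $0z$. This segment leaves its ends at
dip at least $\delta$, so both points have depth greater than $a$. If
$|v|<\Lambda$, the pair is safe by its glide. If $|v|=\Lambda$, use the
frame of the side nearest $m$. The pair is safe by Lemma
\ref{lem:cover}(a) if $m$ has depth at least $\eta/2$, or if
$m_1\notin(0.01,99.99)$. Otherwise (\ref{eq:Wint}) applies.

\smallskip
\emph{Rotation pairs, and the other glide pairs.} By symmetry, let
$|y|\le60$. Suppose a rotation pair has radius less than $60$, and its
points are both off $\partial\Domain$, both on the hole, or both on the
bay wall. It is safe: let $Y$ be the rotated image of $X$. In view of
Lemma \ref{lem:glide}, we are left with pairs such that
$1\le|y|\le|x|$, $x$ is not on the bay wall, and either $y$ is on the
wall, or $|y|=60$ and $|v|\ge\Lambda$. In particular $x_2\le a$, so
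(\ref{eq:tri}) applies.

Deep pairs are safe. If $y_2\ge\eta$, then $y$ is on the bay wall and
Lemma \ref{lem:cover}(b) applies. The pair is interior if $|x|>1$. If
$|x|=1$, use Lemma \ref{lem:push} with the rotation $R$ taking $y$ to $x$,
and with $C$ a narrow cone about the direction of $x$. The pushes then
preserve $|y|\le|x|$.

Now let the pair be level, with $y_1>0$ by symmetry. If $x_1<0$, use Lemma
\ref{lem:cover}(c). Otherwise $x_1,y_1\ge1-\sigma$, and by (\ref{eq:Fint})
we may assume $|v_1|<3\sigma$. The dips of $x$ and $y$ in the side frame
satisfy
\[
\alpha_x+\alpha_y\ge5a\qquad\text{or}\qquad\alpha_x-\alpha_y\ge\theta .
\]
For a glide pair this is Lemma \ref{lem:dips}. For a rotation pair the
second alternative holds, with $y$ the higher point.

Suppose the second alternative holds and $y$ is on the bay wall. If
$|x|>1$, the pair is in $P$ by Lemma \ref{lem:roll}(c), and so it is safe
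by Lemma \ref{lem:P}. If $|x|=1$, use the rotation and narrow cone as
above. The pushes keep the pair in $P$. This is clear if
$\alpha_x-\alpha_y>\theta$. If $\alpha_x-\alpha_y=\theta$, it holds because
$A(0)\cdot x<1$ by Lemma \ref{lem:roll}(a), so that the inward radius at
$x$ starts strictly above the chord.

In all other cases $\alpha_x+\alpha_y\ge2a$, since $\alpha_y\ge-a$ when
$y$ is not on the bay wall. Also $\alpha_x\ge-a$ and
$0\le|x|-|y|\le4\sigma$. Therefore
\[
-2m_2=|y|(\sin\alpha_x+\sin\alpha_y)+(|x|-|y|)\sin\alpha_x\ge1.9a .
\]
If $y$ is on the wall, this gives $|v|>a>\Lambda$. So the pair is interior
by (\ref{eq:Wint}).
\end{proof}

If corners are allowed, there is a much shorter counterexample to the
conjecture, with two holes.

\begin{ex}\label{ex:corners}
Let $Q$ be the square $[0,2]\times[-1,1]$ with the open disk of radius
$1/2$ about $(1,0)$ removed. Let $\Domain$ be the union of $Q$ and its
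mirror image in the $x_2$-axis. Every symmetry of $\Domain$ fixes the
point $0\in\Domain$, so none gives a shy coupling.

Let $Z$ be reflected Brownian motion in $Q$, and let $Z'$ be its image
under the half-turn of $Q$. Reflect each excursion of $Z$ from the
$x_2$-axis, or not, by the toss of a fair coin. This yields a reflected
Brownian motion $X$ in $\Domain$. Obtain $Y$ from $Z'$ in the same way,
with independent coins. The past of either player determines the past of
the other up to these coins, so the coupling is co-adapted. Finally,
$|X_t-Y_t|\ge|Z_t-Z'_t|\ge1$.
\end{ex}

\begin{remark}
Example \ref{ex:corners} depends on the exact matching of straight walls,
which is lost when its corners are rounded. We do not determine the least
number of holes for which a smooth planar domain can violate the
conjecture.
\end{remark}

\appendix

\section{Background}

Let $\Domain$ be a compact planar domain with smooth boundary. Given a
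planar Brownian motion $B$ and a point $x\in\Domain$, the equation
\[
X_t=x+B_t+\int_0^t\nu(X_s)\,dL^X_s
\]
has a unique solution for which $X$ stays in $\Domain$, and $L^X$ is
continuous, nondecreasing, and grows only when $X\in\partial\Domain$. The
solution is adapted to $B$ \cite{LS84}. It is called \emph{reflected
Brownian motion}. Its law depends continuously on $x$. As for Brownian
motion in the whole plane, a given point other than $x$ is almost surely
never hit.

A \emph{co-adapted coupling} is a pair of reflected Brownian motions
$X,Y$, each of which has its usual Markov property with respect to a
common filtration. Equivalently \cite{SV71}, for every smooth $f$ with
$\partial_\nu f=0$ on $\partial\Domain$, the process
\[
f(X_t)-\frac12\int_0^t\Delta f(X_s)\,ds
\]
and its analogue for $Y$ are martingales in that filtration. These
conditions are preserved when couplings are concatenated at a stopping
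time, and they pass to weak limits. The marginal laws are tight, so the
laws of all co-adapted couplings form a compact set. An upper
semicontinuous function on this set therefore attains its maximum among
the couplings with a given starting pair. The maximizers have a Borel
selection; see \cite[Chapter 12]{SV79}.

A coupling is \emph{shy} if $\inf_t|X_t-Y_t|>0$ with positive probability.

\begin{thebibliography}{9}

\bibitem{ABG} S. Alexander, R. Bishop and R. Ghrist, \emph{Total curvature
and simple pursuit on domains of curvature bounded above}, Geom. Dedicata
\textbf{149} (2010), 275--290.

\bibitem{AB04} R. Atar and K. Burdzy, \emph{On Neumann eigenfunctions in
lip domains}, J. Amer. Math. Soc. \textbf{17} (2004), 243--265.

\bibitem{BBC} I. Benjamini, K. Burdzy and Z.-Q. Chen, \emph{Shy
couplings}, Probab. Theory Related Fields \textbf{137} (2007), 345--377.

\bibitem{BBK13} M. Bramson, K. Burdzy and W. Kendall, \emph{Shy couplings,
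CAT(0) spaces, and the lion and man}, Ann. Probab. \textbf{41} (2013),
744--784.

\bibitem{BBK14} M. Bramson, K. Burdzy and W. Kendall, \emph{Rubber bands,
pursuit games and shy couplings}, Proc. London Math. Soc. \textbf{109}
(2014), 121--160.

\bibitem{K09} W. Kendall, \emph{Brownian couplings, convexity, and
shy-ness}, Electron. Commun. Probab. \textbf{14} (2009), 66--80.

\bibitem{LS84} P.-L. Lions and A.-S. Sznitman, \emph{Stochastic
differential equations with reflecting boundary conditions}, Comm. Pure
Appl. Math. \textbf{37} (1984), 511--537.

\bibitem{SV71} D. Stroock and S. R. S. Varadhan, \emph{Diffusion processes
with boundary conditions}, Comm. Pure Appl. Math. \textbf{24} (1971),
147--225.

\bibitem{SV79} D. Stroock and S. R. S. Varadhan, \emph{Multidimensional
Diffusion Processes}, Springer, 1979.

\end{thebibliography}

\end{document}
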